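# Low Rank Without Smoothness: Approximation Rates for MDPs with Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Markov decision processes (MDPs) are a standard model for reinforcement learning with representation learning. Arguments that they cover many environments usually assume smooth transition densities. We ask what rank is needed when the densities are merely bounded. The approximating model must be a valid MDP, and it must reproduce the per-step value of every Markov policy, under every reward, to within $\epsilon$.

We prove that rank $\exp(\tilde O(\sqrt{H/\epsilon}))$ always suffices for horizon $H$, on any state space. The exponent depends only polylogarithmically on the density bound and the number of actions. We also prove that rank $\exp(\Omega(H^{1/4}/\sqrt\epsilon))$ can be necessary, with a density bound polynomial in $H/\epsilon$. For each fixed horizon $H\ge3$, the answer is therefore $\exp(\tilde\Theta(\epsilon^{-1/2}))$. For two standard subclasses we determine the dependence on both parameters: $\exp(\tilde\Theta(H/\epsilon))$ for latent variable models and $\exp(\tilde\Theta(H/\epsilon^2))$ for state–action aggregation.

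## 1 Introduction

Reinforcement learning (RL) on a large state space needs structural assumptions. A widely used one is that the transition kernel has low rank (Jin et al., 2020; Agarwal et al., 2020). The resulting guarantees are polynomial in the rank, so their scope depends on which environments a model of small rank can describe.

Huang et al. (2026) give an actor–critic algorithm, Opt-AC, for low-rank MDPs, and then address this issue. They construct approximate factorizations under two conditions: **(A1)** the transition densities are bounded, and **(A2)** they have more derivatives than the state space has dimensions and vanish at its boundary. Condition (A2) is demanding in high dimension and does not apply to discrete observations. It cannot simply be dropped if the density is to be approximated pointwise (Section 3.2).

Decision making, however, only requires a model to predict values. At the same time, model-based algorithms sample from their models, and the guarantee for Opt-AC requires every candidate to be a probability kernel. These two observations suggest the following question.

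> *Is boundedness alone enough for an MDP to have nearly the same values as a valid low-rank MDP, and how large must the rank be?*

Boundedness is enough. Our contributions are as follows.

- **Universal Approximation.** Every MDP with bounded densities is $\epsilon$-close in value to a valid MDP of rank $\exp(\tilde O(\sqrt{H/\epsilon}))$. Conversely, every low-rank MDP has bounded densities.
- **Optimal Exponent.** The power $\epsilon^{-1/2}$ cannot be improved, even with three steps and three actions.
- **Horizon Dependence.** We give matching bounds in both $H$ and $\epsilon$ for latent variable and aggregated models. At constant accuracy both need dimension exponential in $H$, whereas general low-rank models need at most $\exp(\tilde O(\sqrt H))$.

| Approximating model | Features $\phi(s,a)$ | Upper bound on $\log d$ | Lower bound on $\log d$ |
|---|---|---|---|
| **Low-rank** | arbitrary | $\tilde O(H^{1/2}/\sqrt\epsilon)$ | $\Omega(H^{1/4}/\sqrt\epsilon)$ |
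| Latent variable | in the simplex | $\tilde O(H/\epsilon)$ | $\Omega(H/\epsilon)$ |
| Aggregated | one-hot | $\tilde O(H/\epsilon^2)$ | $\Omega(H/\epsilon^2)$ |

*Table 1: Worst-case dimension $d$ when the density bound and the number of actions are polynomial in $H/\epsilon$. The power of $H$ in the first row remains open.*

## 2 Related Work

Most work on low-rank MDPs concerns the cost of learning them (Agarwal et al., 2020; Uehara et al., 2022; Huang et al., 2026). We focus on work about what they can express.

**Expressiveness of Low-Rank MDPs.** Agarwal et al. (2020) separate block, latent variable and low-rank models under exact representation. Ren et al. (2022) obtain features from Gaussian noise, and Huang et al. (2026) obtain them from smoothness. Our boundedness condition is known as pushforward coverability (Xie and Jiang, 2021; Amortila et al., 2024). Under it, Amortila et al. embed the Bellman backups of a finite function class in low dimension by random projection. Their embedding depends on the class and need not define a probability kernel. Judging a model by its values follows Farahmand et al. (2017) and Grimm et al. (2020).

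**Regularity Lemmas and Dense Models.** At a fixed horizon, our problem resembles approximation in cut norm. For partitions, the exponent $\epsilon^{-2}$ is due to Frieze and Kannan (1999), and its optimality to Conlon and Fox (2012). Building a simple model by repeatedly correcting failed tests follows Trevisan et al. (2009).

The closest results are those of Lee (2017) and Lee et al. (2015). They match a high-entropy density on bounded tests using, respectively, Riesz products and squared polynomials. In both, the degree is linear in the inverse accuracy. These works anticipate the powers of $\epsilon$ in the last two rows of Table 1, where our contribution is the sharp dependence on the horizon. For the first row we reduce the degree to the square root of the inverse accuracy. Chebyshev polynomials give similar savings in approximate degree (Nisan and Szegedy, 1994).

**Communication Complexity.** Our hard instances use orthogonal sign vectors (Frankl and Rödl, 1987; Sherstov, 2012), a spectral discrepancy bound, and a variant of the disjointness bound of Babai et al. (1986).

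## 3 Problem Setting

**Notation.** We write $\nu(f)=\int f\,d\nu$, and $\mathrm{TV}$ for total variation distance, with values in $[0,1]$. The uniform distribution on actions is $\mathtt u$. Logarithms are natural, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 RL Formulation

An MDP $\mathcal M$ consists of a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a horizon $H$, an initial state $s_1$, and probability kernels $\mathcal T_1,\dots,\mathcal T_{H-1}$. We write $\mathcal T_hv(s,a)=\int v(s')\,\mathcal T_h(ds'\mid s,a)$. For a randomized Markov policy $\pi$ and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$, the expected total reward is $V_r^\pi$.

**Definition 3.1 (Bounded densities).** An MDP is *$M$-bounded* if there are probability measures $\nu_h$ with $\mathcal T_h(\cdot\mid s,a)\le M\nu_h$ for all $s,a,h$.

Condition (A1) is the case where $\nu_h$ is uniform on a compact set.

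**Definition 3.2 (Model classes).** An MDP is *low-rank* with dimension $d$ if
$$\mathcal T_h(\cdot\mid s,a)=\sum_{i=1}^d\phi_{h,i}(s,a)\,\mu_{h,i}(\cdot)$$
for finite signed measures $\mu_{h,i}$. It is a *latent variable model* if each $\mu_{h,i}$ and each vector $\phi_h(s,a)$ is a probability distribution. It is *aggregated* if, in addition, each $\phi_h(s,a)$ is a standard basis vector.

In all three cases $\mathcal T_h$ must be a probability kernel. A block MDP with $m$ latent states is aggregated with $d=mA$.

### 3.2 Approximation Model

For MDPs that differ only in their kernels, define
$$\operatorname{dist}(\mathcal M,\tilde{\mathcal M})=\frac1H\sup_{\pi,r}\big|V^\pi_r-\tilde V^\pi_r\big|.$$
If this is at most $\epsilon$, then planning in $\tilde{\mathcal M}$ loses at most $2\epsilon$ per step in $\mathcal M$, for every reward. Let $d_{\rm rank}(\mathcal M,\epsilon)$, $d_{\rm lat}(\mathcal M,\epsilon)$ and $d_{\rm agg}(\mathcal M,\epsilon)$ be the least dimension of a model in each class within distance $\epsilon$ of $\mathcal M$.

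Pointwise approximation is impossible under boundedness alone. Take an $N\times N$ Hadamard matrix with a constant first row, and add $1$ to each of the other rows. This gives $N-1$ densities with values in $\{0,2\}$. By the Eckart–Young theorem, every rank-$d$ approximation has mean squared error at least $1-(d+1)/(N-1)$.

The next proposition collects two facts that follow from standard arguments. Its proof is in Appendix A.

**Proposition 3.3.**

1. Every low-rank MDP of dimension $d$ is $d$-bounded. Its factorization can be chosen so that $\|\phi_h(s,a)\|_2\le1$ and $\|\mu_h(g)\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.
2. Suppose signed kernels are allowed, with values defined by the Bellman recursion. Then rank $\lceil4H^2M^2A/\epsilon^2\rceil$ achieves distance $\epsilon\le1$ from any $M$-bounded MDP.

The usual normalization is therefore free. The difficulty lies in keeping the model a probability kernel.

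## 4 Construction: Boosting with a Polynomial Link

We approximate each kernel separately. Fix $h$, write $x=(s,a)$, and let $w_x:\mathcal S\to[0,M]$ be a jointly measurable density of $\mathcal T_h(\cdot\mid x)$ with respect to $\nu=\nu_h$. Set $\nu_0=\delta_{s_1}$ and $\rho=\rho_h=\nu_{h-1}\times\mathtt u$. Under every policy in $\mathcal M$,
$$\operatorname{Law}(s_h,a_h)\le MA\,\rho_h.\tag{1}$$

**Links.** Our model has density proportional to $\sigma(L_x(s'))$, where $L_x$ is a linear combination of test functions shared by all $x$. For $\eta\in(0,1/8]$ and $\kappa\ge1$, call a $C^1$ function $\sigma:[-1,1]\to(0,\infty)$ an *$(\eta,\kappa)$-link* if
$$\sigma\le\eta\ \text{ on }[-1,0],\qquad \sigma\ge2M\ \text{ on }[\eta,1],\qquad|\sigma'|\le\kappa\sigma.\tag{2}$$
A polynomial link gives a valid kernel whose rank is controlled by the degree.

**Algorithm 1 (Link boosting).** The inputs are an $(\eta,\kappa)$-link $\sigma$ and a tolerance $\gamma>0$.

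1. Set $\alpha=1/(40\kappa^2)$, and set $L_x=0$ for all $x$.
2. For measurable $v:\mathcal S\to[-1,1]$, write $e_x(v)=\nu\big((w_x-\sigma(L_x))v\big)$. While some $v$ has $\rho\{x:|e_x(v)|>3\eta\}>\gamma$, update every $x$ in that set by
$$L_x\leftarrow(1-\alpha)L_x+\alpha\operatorname{sgn}(e_x(v))\,v.$$
3. Return $\tilde{\mathcal T}_h(ds'\mid x)=\sigma(L_x(s'))\,\nu(ds')/\nu(\sigma(L_x))$.

**Comparison with Earlier Constructions.** Lee (2017) first builds an exponential-family density and then truncates its Taylor series. We run the boosting procedure with the polynomial itself. Condition (2) does not require monotonicity, so $\sigma$ may oscillate on $[-1,0]$. This permits a squared Chebyshev polynomial of degree $O(\eta^{-1/2}\log(M/\eta))$. The associated potential is not convex, but the analysis does not need convexity.

## 5 Theoretical Results

We first state the upper bounds, which are proved in Appendix B.

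**Theorem 5.1 (Upper bounds).** Let $\mathcal M$ be $M$-bounded, let $\epsilon\in(0,1]$, and put $\Lambda=\log(2MAH/\epsilon)$. Then
$$\log d_{\rm rank}(\mathcal M,\epsilon)=O\Big(\sqrt{H/\epsilon}\;\Lambda^2\Big),$$
$$\log d_{\rm lat}(\mathcal M,\epsilon)=O\Big(\frac H\epsilon\Lambda^2\Big),\qquad\log d_{\rm agg}(\mathcal M,\epsilon)=O\Big(\frac H{\epsilon^2}\Lambda^2\Big).$$

One model serves all policies and rewards, and the bounds do not involve the state space or a function class.

Together with Proposition 3.3, the theorem characterizes what low-rank MDPs can approximate. Consider a family of MDPs with fixed $H$ and $A$. Its ranks $d_{\rm rank}(\cdot,\epsilon)$ are uniformly bounded for every $\epsilon$ if and only if, for every $\epsilon$, there is an $M$ such that each member is within $\epsilon$ of an $M$-bounded MDP.

We next state the lower bounds, which are proved in Appendix C.

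**Theorem 5.2 (Lower bounds).** There are absolute constants $c,\epsilon_0>0$ with the following property. For all $H\ge3$ and $\epsilon\le\epsilon_0$, there are finite $M$-bounded MDPs $\mathcal M_1,\mathcal M_2,\mathcal M_3$ of horizon $H$, each with $M,A\le(H/\epsilon)^4$, such that
$$\log d_{\rm rank}(\mathcal M_1,\epsilon)\ge\frac{cH^{1/4}}{\sqrt\epsilon},\qquad\log d_{\rm lat}(\mathcal M_2,\epsilon)\ge\frac{cH}\epsilon,\qquad\log d_{\rm agg}(\mathcal M_3,\epsilon)\ge\frac{cH}{\epsilon^2}.$$
The instances $\mathcal M_1$ and $\mathcal M_3$ have $A=H$.

The power $\epsilon^{-1/2}$ comes from a kernel that sends $x\in\{\pm1\}^n$ to a random orthogonal sign vector $y$. Matching all pairwise correlations to order $n^{-2}$ forces the model to keep $\langle x,y\rangle$ almost always equal to zero. A nonnegative matrix with nearly uniform marginals can do this only if its rank is $2^{\Omega(n)}$.

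The dependence on $H$ needs a further idea. A Markov policy can accumulate small errors only by recording them in the state, where the approximating model could see the record and alter it. We let the policy encrypt its record with one-time pads, and we show that alterations are themselves detectable.

## 6 Results for Other Density Regimes

**Gaussian transitions.** Let $\mathcal T_h(\cdot\mid x)=\mathcal N(f_h(x),I_D)$ with $\|f_h(x)\|_2\le R$. Under this law, the log-density relative to $\mathcal N(0,I_D)$ is normal with mean at most $R^2/2$ and variance at most $R^2$. Condition each transition on this log-density being at most $R^2/2+R\sqrt{2\log(2H/\epsilon)}$. This removes probability at most $\epsilon/(2H)$ per step, so it moves the MDP by at most $\epsilon/2$. Theorem 5.1 therefore holds with $\Lambda=R^2+\log(2AH/\epsilon)$, independently of $D$.

**A constant density bound.** The density bound of $\mathcal M_1$ grows as $\epsilon$ decreases. The rank remains superpolynomial when it is held fixed.

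**Proposition 6.1.** For all sufficiently small $\epsilon$, some $27$-bounded MDP with $H=A=3$ has $\log d_{\rm rank}(\mathcal M,\epsilon)=\Omega(\epsilon^{-2/5})$.

The proof is at the end of Appendix C.

## 7 Conclusion

Bounded densities suffice for approximation in value by valid low-rank MDPs. At a fixed horizon and with polynomial density bounds, the worst-case rank is $\exp(\tilde\Theta(\epsilon^{-1/2}))$. Restricting the features to the simplex or to its vertices raises the exponent to $H/\epsilon$ or $H/\epsilon^2$.

Two gaps remain for general low-rank models. The power of $H$ lies between $1/4$ and $1/2$, and for constant $M$ the power of $1/\epsilon$ lies between $2/5$ and $1/2$. Our results also concern representation only. The construction uses the true kernel, and closeness in value does not imply closeness in likelihood, so we obtain no misspecification guarantee for Opt-AC.

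## Appendix A. Basic Facts

Fix $\pi$ and $r$. Let $v_h$ and $\tilde v_h$ be the step-$h$ value functions in $\mathcal M$ and $\tilde{\mathcal M}$, divided by $H$. Subtracting the Bellman equations and unrolling gives the simulation identity
$$\tilde v_h(s)-v_h(s)=\sum_{j=h}^{H-1}\mathbb E^\pi_{\mathcal M}\big[(\tilde{\mathcal T}_j-\mathcal T_j)\tilde v_{j+1}(s_j,a_j)\,\big|\,s_h=s\big].\tag{3}$$

**Proof of Proposition 3.3.** *Part 1.* Let $W$ be the span of the measures $\mathcal T_h(\cdot\mid x)$, with dimension $d'\le d$. The probability measures in $W$ form a compact spanning set $\mathcal P$. Choose $P_1,\dots,P_{d'}\in\mathcal P$ with maximal absolute determinant, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, each $\mathcal T_h(\cdot\mid x)$ equals $\sum_ic_iP_i$ with $|c_i|\le1$. It is therefore dominated by $\sum_iP_i$, which has mass $d'$.

By John's theorem, some Euclidean unit ball $\mathbb B\subset W$ satisfies $\mathbb B/\sqrt{d'}\subseteq\operatorname{conv}(\pm\mathcal P)\subseteq\mathbb B$. Let $\mu_h$ be an orthonormal basis for it. Then $\|\phi_h\|_2\le1$. Integration against $g$ is bounded by $1$ on $\pm\mathcal P$, so $\|\mu_h(g)\|_2\le\sqrt{d'}$.

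*Part 2.* The operator $\mathcal T_h:L^2(\nu_h)\to L^2(\rho_h)$ has squared Hilbert–Schmidt norm at most $M$. Its rank-$d$ singular value truncation thus has operator-norm error at most $\sqrt{M/d}$. The domination (1) also holds from step $h$ onward if we start with $s_h\sim\nu_{h-1}$. By (3) and Jensen's inequality,
$$\|\tilde v_h-v_h\|_{L^2(\nu_{h-1})}\le H\sqrt{MA}\sqrt{M/d}\;\max_{j>h}\|\tilde v_j\|_{L^2(\nu_{j-1})}.$$
The coefficient is at most $\epsilon/2$. Backward induction bounds each norm on the right by $2$, and the case $h=1$ gives the claim. ∎

## Appendix B. Upper Bounds

We first analyze Algorithm 1 for a general link, and then choose the links. The potential below is the matching loss of Auer et al. (1995), and the update is a Frank–Wolfe step.

**Lemma B.1 (Link boosting).** Algorithm 1 stops after $N\le160\kappa^2/\gamma$ passes. If $g_1,\dots,g_N$ are the tests it used, then $L_x=\sum_i\lambda_i(x)g_i$ for a measurable $\lambda$ with $\|\lambda(x)\|_1\le1$. For every measurable $v:\mathcal S\to[-1,1]$,
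$$\rho\big\{x:|(\mathcal T_h-\tilde{\mathcal T}_h)v(x)|>6\eta\big\}\le2\gamma.$$

**Proof.** The form of $L_x$ follows from the update rule, and it implies $|L_x|\le1$. Fix $x$, write $w=w_x$, and define
$$\Phi(t)=\int_{-1}^t\sigma(t')\,dt',\qquad F(L)=\nu\big(\Phi(L)-wL\big).$$

*Step 1: Range of the potential.* For $b\in[0,2M]$ and $t\in[-1,1]$,
$$\Phi(t)-bt\ge-b\eta.\tag{4}$$
For $t\le\eta$ this follows from $\Phi\ge0$. For $t>\eta$ it follows from $\Phi(t)\ge2M(t-\eta)$. Hence $F\ge-\eta$ always, while $F(0)\le\eta$.

*Step 2: Total mass.* Suppose $F(L)\le\eta$. Applying (4) with $b=2w$ gives
$$\nu(\Phi(L))=2F(L)-\nu\big(\Phi(L)-2wL\big)\le4\eta.$$
Since $\sigma(t)\le\sigma(-1)+\kappa\Phi(t)$, we obtain $\nu(\sigma(L))\le5\kappa\eta$.

*Step 3: Descent.* For $b\in[0,M]$, the quantity $(b-\sigma(t))t$ is at most $\eta$ on $[-1,0]$, at most $b\eta$ on $[0,\eta]$, and at most $0$ on $[\eta,1]$. Therefore
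$$\nu\big((w-\sigma(L))L\big)\le2\eta.\tag{5}$$

Consider an update from an $L$ with $F(L)\le\eta$. Replacing $v$ by $-v$ if needed, we have $e_x(v)>3\eta$ and $L'=L+\alpha(v-L)$. Pointwise, $|L'-L|\le2\alpha$. Between $L$ and $L'$, condition (2) gives $|\sigma'|\le\kappa e^{2\alpha\kappa}\sigma(L)\le2\kappa\sigma(L)$. Taylor's theorem, (5) and Step 2 now yield
$$\begin{aligned}F(L')-F(L)&\le-\alpha\,\nu\big((w-\sigma(L))(v-L)\big)+4\alpha^2\kappa\,\nu(\sigma(L))\\&\le-\alpha\eta+20\alpha^2\kappa^2\eta=-\alpha\eta/2.\end{aligned}$$
Thus $F\le\eta$ is preserved, and each $x$ is updated at most $4/\alpha=160\kappa^2$ times. Every pass updates a set of $\rho$-measure greater than $\gamma$, which bounds $N$.

*Step 4: Normalization.* At termination, $|e_x(v)|\le3\eta$ and $|e_x(1)|\le3\eta$ outside a set of measure $2\gamma$. Normalizing $\sigma(L_x)$ changes it by exactly $|e_x(1)|$ in $L^1(\nu)$. This proves the last claim. ∎

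**Lemma B.2 (Two links).** Let $C_k$ be the Chebyshev polynomial of degree $k$.

1. For $k=\lceil\log(16M/\eta)/(2\sqrt\eta)\rceil$, the function $\sigma(t)=\frac\eta2\big(1+C_k(1+t)^2\big)$ is an $(\eta,2k^2)$-link.
2. For $k=\lceil(4/\eta)\log(2M/\eta)\rceil$, the function $\sigma(t)=\eta(1+t/2)^k$ is an $(\eta,k)$-link.

**Proof.** *Part 1.* Since $|C_k|\le1$ on $[0,1]$, we have $\sigma\le\eta$ on $[-1,0]$. For $t\ge\eta$, using $\eta\le1/8$,
$$C_k(1+t)\ge\tfrac12(1+\sqrt{2\eta})^k\ge\tfrac12e^{k\sqrt\eta}.$$
Hence $\sigma(t)\ge\frac\eta8e^{2k\sqrt\eta}\ge2M$.

Markov's polynomial inequality gives $|C_k'|\le k^2$ on $[0,1]$. For $z=\cosh\theta>1$,
$$C_k'(z)=\frac{k\sinh k\theta}{\sinh\theta}\le k^2\cosh k\theta=k^2C_k(z).$$
In both cases $|C_kC_k'|\le k^2(1+C_k^2)$, so $|\sigma'|\le2k^2\sigma$.

*Part 2.* The bound on $[-1,0]$ is immediate. The other two follow from $1+\eta/2\ge e^{\eta/4}$ and $\sigma'/\sigma=k/(2+t)\le k$. ∎

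For aggregated models, an error bound that scales with the variance saves a factor of $H$.

**Lemma B.3 (Variance-sensitive aggregation).** Let $\lambda,\eta,\gamma\in(0,1]$ and $m=\lfloor\log M/(\lambda\eta)\rfloor$. There is a kernel $x\mapsto q_x$ taking at most $(1+2m/\gamma)^m$ distinct values such that, for every measurable $v:\mathcal S\to[0,1]$,
$$\rho\big\{x:|\mathcal T_hv(x)-q_x(v)|>\lambda\operatorname{Var}_{q_x}(v)+\eta\big\}\le\gamma.$$

**Proof.** Start from $q_x=\nu$. While some $v$ violates the claim, update each $x$ in the displayed set as follows. Put $\Delta=\mathcal T_hv(x)-q_x(v)$, multiply $q_x$ by $e^{\lambda\operatorname{sgn}(\Delta)v}$, and normalize.

Since $e^t\le1+t+t^2$ for $|t|\le1$, this lowers $\mathrm{KL}(\mathcal T_h(\cdot\mid x)\,\|\,q_x)$ by at least
$$\lambda|\Delta|-\lambda^2\operatorname{Var}_{q_x}(v)\ge\lambda\eta.$$
The initial divergence is at most $\log M$. So each $x$ is updated at most $m$ times, and there are at most $m/\gamma$ passes. Finally, $q_x$ is determined by the passes in which $x$ was updated and the signs used. ∎

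**Proof of Theorem 5.1.** For the first two bounds, run Algorithm 1 at every step with $\eta=\epsilon/(8H)$ and $\gamma=\eta/(MA)$. The output is a valid MDP, so $\tilde v_h\in[0,1]$. By (1), (3) and Lemma B.1,
$$\operatorname{dist}(\mathcal M,\tilde{\mathcal M})\le H(6\eta+2MA\gamma)=\epsilon.$$
For either link in Lemma B.2, $\log(2N+1)=O(\Lambda)$.

*Low-rank models.* With the first link, $\sigma(L_x)$ is a polynomial of degree at most $2k$ in $g_1,\dots,g_N$. The monomials, multiplied by $\nu$, serve as the measures $\mu_{h,i}$. The normalizing constant is absorbed into $\phi_h(x)$. Thus $d\le(N+1)^{2k}$ with $k=O(\sqrt{H/\epsilon}\,\Lambda)$.

*Latent variable models.* With the second link, write
$$1+\frac{L_x}2=\Big(1-\frac{\|\lambda(x)\|_1}2\Big)+\sum_i\frac{|\lambda_i(x)|}2\big(1+\operatorname{sgn}(\lambda_i(x))\,g_i\big).$$
This is a nonnegative combination of the $2N+1$ nonnegative functions $1$ and $1\pm g_i$. Its $k$-th power is a nonnegative combination of their $k$-fold products. Normalize each product to a probability density, discarding those with zero integral. This gives a latent variable model with $d\le(2N+1)^k$ and $k=O(H\Lambda/\epsilon)$.

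*Aggregated models.* Apply Lemma B.3 with $\lambda=\epsilon/16$, $\eta=\epsilon/(4H)$ and $\gamma=\eta/(MA)$. The resulting dimension satisfies $\log d=O(H\Lambda^2/\epsilon^2)$. Fix $\pi$ and $r$, and take expectations along trajectories of $\mathcal M$. By (1), for every $v$ with values in $[0,1]$,
$$\mathbb E\big|(\tilde{\mathcal T}_h-\mathcal T_h)v\big|\le\lambda\,\mathbb E\operatorname{Var}_{\tilde{\mathcal T}_h}(v)+2\eta.\tag{6}$$

We bound $\Sigma=\sum_{h<H}\mathbb E\operatorname{Var}_{\tilde{\mathcal T}_h}(\tilde v_{h+1})$ by a total variance argument, as in Azar et al. (2013). The Bellman equation and Jensen's inequality give $\mathbb E[\tilde v_h^2]\le\mathbb E[(\tilde{\mathcal T}_h\tilde v_{h+1})^2]+2/H$. Hence
$$\Sigma\le\sum_{h<H}\Big(\mathbb E[\tilde v_{h+1}^2]-\mathbb E[\tilde v_h^2]+\frac2H+\mathbb E\big[(\tilde{\mathcal T}_h-\mathcal T_h)\tilde v_{h+1}^2\big]\Big)\le3+4\lambda\Sigma+2H\eta.$$
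The last step uses (6) and $\operatorname{Var}(v^2)\le4\operatorname{Var}(v)$. It follows that $\Sigma\le8$. By (3) and (6), the distance is at most $8\lambda+2H\eta=\epsilon$. ∎

## Appendix C. Lower Bounds

The proof has two parts. We first show that a model with accurate values fools every test with small memory. We then bound the dimension needed to pass such tests on a single transition.

### C.1 From Values to Tests with Memory

Let $K$ be a probability kernel on a finite set $\mathcal Z$ with $K(y\mid x)\le M_K/|\mathcal Z|$, and put $P(x,y)=K(y\mid x)/|\mathcal Z|$. For integers $A\ge B\ge3$, define an MDP $\mathcal M(K,A,B)$ with actions $\{0,\dots,A-1\}$ and states $(z,b,b')\in\mathcal Z\times\mathbb Z_A\times\mathbb Z_B$. We call $(b,b')$ the *register*. The initial state is arbitrary, and action $a$ leads to

- $(z',a,0)$ with $z'$ uniform, at odd steps;
- $(z',b,a\bmod B)$ with $z'\sim K(\cdot\mid z)$, at even steps.

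This MDP is $ABM_K$-bounded.

Round $j$ consists of steps $2j$ and $2j+1$. There are $J'=\lfloor(H-1)/2\rfloor$ rounds. Put $J=\lceil J'/2\rceil$, so that $J\ge H/8$ and $J'-J+1\ge H/4$. Let $x_j$ and $y_j$ be the $\mathcal Z$-components of $s_{2j}$ and $s_{2j+1}$, and let $\omega_j$ be the register of $s_{2j}$.

The *blind policy* plays uniformly from all actions at odd steps and from $\{0,\dots,B-1\}$ at even steps. Under it, in the true MDP, $(x_j,y_j)\sim P$ independently of $\omega_j$ and all earlier rounds.

A *tester* has a memory in $\mathbb Z_A$, initially $c_0=0$. In round $j$ it draws a message $m_j\in\mathbb Z_B$ as a function of $(c_{j-1},\omega_j,x_j)$. It then draws $c_j$ as a function of $(c_{j-1},\omega_j,m_j,y_j)$. Both rules may depend on $j$ and use fresh randomness.

**Lemma C.1 (Hidden memory).** Suppose $\operatorname{dist}(\mathcal M(K,A,B),\tilde{\mathcal M})\le\epsilon$. Run any tester on a trajectory of the blind policy. Then the laws of $c_J$ in the two MDPs are within $12\epsilon$ in total variation.

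**Proof.** *Step 1: Encryption.* Take a tester defined for all $J'$ rounds, and fix keys $\xi_0,\dots,\xi_{J'}\in\mathbb Z_A$ and $\xi'_1,\dots,\xi'_{J'}\in\mathbb Z_B$. Put $\hat c_0=0$ and define a Markov policy as follows.

- At step 1, play $\xi_0$.
- At step $2j$, in state $(x,b,b')$, apply the first rule to $(b-\xi_{j-1},(b,b'),x)$. Call the result $\hat m_j$, and play $\hat m_j+\xi_j'\bmod B$.
- At step $2j+1$, in state $(y,b,b')$, apply the second rule to $(b-\xi_{j-1},(b,0),b'-\xi_j',y)$. Call the result $\hat c_j$, and play $\hat c_j+\xi_j\bmod A$.

Given $C\subseteq\mathbb Z_A$, assign reward $\mathbf 1\{a-\xi_j\in C\}$ at step $2j+1$ for $J\le j\le J'$, and zero elsewhere. Averaging the value guarantee over independent uniform keys gives
$$\Big|\sum_{j=J}^{J'}\big(\tilde{\mathbb P}(\hat c_j\in C)-\mathbb P(\hat c_j\in C)\big)\Big|\le\epsilon H.\tag{7}$$

Condition on the tester's coins. Each action is masked by a key that has not been used before. So in either MDP, the trajectory through round $J'$ has the law of the blind policy, and it is independent of the coins. The decoded inputs can be written without the keys:
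$$b-\xi_{j-1}=\hat c_{j-1}+(b-a_{2j-1}),\qquad b'-\xi'_j=\hat m_j+(b'-a_{2j}).$$

Call round $j$ *faithful* if its two registers are $(a_{2j-1},0)$ and $(a_{2j-1},a_{2j})$. Let $U_j$ be the event that some round up to $j$ is unfaithful. Outside $U_j$, the value $\hat c_j$ equals the memory $c_j$ of the tester run directly on the trajectory with the same coins. In the true MDP, every round is faithful.

*Step 2: Detecting alterations.* Consider the following tester. It sends $0$ if its memory and the second entry of $\omega_j$ are both zero, and otherwise sends a uniform nonzero message. It stores $0$ if its memory and the message are both zero, and otherwise stores a uniform nonzero value.

Condition on the trajectory. A faithful round preserves whether $\hat c$ is zero. After an unfaithful round $j$, we have $\hat c_j=0$ with probability at most $1/2$, as the following cases show.

- Given $\hat c_{j-1}\ne0$, this value is uniform among nonzero values. It is decoded as zero at step $2j+1$ with probability at most $1/(A-1)$.
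- If $\hat c_{j-1}=0$ and the register at step $2j$ is wrong, then $\hat m_j$ is uniform and nonzero. It is decoded as zero with probability at most $1/(B-1)$.
- If $\hat c_{j-1}=0$ and only the register at step $2j+1$ is wrong, then $\hat m_j=0$ and one of the two decoded inputs is nonzero.

Thus $\tilde{\mathbb P}(\hat c_j\ne0)\ge\tilde{\mathbb P}(U_j)/2$, while $\hat c_j=0$ always in the true MDP. By (7), $\sum_{j=J}^{J'}\tilde{\mathbb P}(U_j)\le2\epsilon H$. These probabilities depend only on the blind policy, so the bound holds for every tester.

*Step 3: Conclusion.* Extend the given tester so that it keeps its memory after round $J$. Then (7) and Step 2 give
$$(J'-J+1)\,\big|\tilde{\mathbb P}(c_J\in C)-\mathbb P(c_J\in C)\big|\le3\epsilon H.$$
Since $J'-J+1\ge H/4$, the claim follows. ∎

A *slice* of $\tilde{\mathcal M}$ is the conditional law $Q$ of $(x_j,y_j)$ under the blind policy, given the values of $\omega_j$ and of some tester's memory $c_{j-1}$. By the Markov property, slices inherit structure from the model.

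- If $\tilde{\mathcal M}$ is low-rank with dimension $d$, then the matrix $Q$ has rank at most $d$.
- If $\tilde{\mathcal M}$ is aggregated with dimension $d$, then $Q(\cdot\mid x)$ depends on $x$ only through a label with at most $d^B$ values. The label lists the features of $((x,\omega_j),a)$ for $0\le a<B$.

For a matrix $E$, define the cut norm by
$$\|E\|_\square=\max_{|u|,|v|\le1}\sum_{x,y}E(x,y)u(x)v(y).$$

**Lemma C.2 (Accumulation).** In the setting of Lemma C.1, suppose $A>J$ and $\epsilon\le1/200$. Then some slice satisfies $\|Q-P\|_\square<\delta$, where $\delta=400\epsilon/\sqrt J$.

**Proof.** Suppose not. We build, one round at a time, a tester whose memory is a counter. Consider a value of $(c_{j-1},\omega_j)$ with positive probability in $\tilde{\mathcal M}$, and let $Q$ be its slice. Choose sign-valued $u,v$ with $\Delta=Q(uv)-P(uv)\ge\delta$. The tester sends $u(x_j)$ and increments its counter with probability
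$$\frac12+\frac\delta{4\Delta}\big(u(x_j)v(y_j)-P(uv)\big)\in[0,1].$$
For all other values of $(c_{j-1},\omega_j)$, it increments with probability $1/2$.

Given the counter, the increment probability is $1/2$ in the true MDP and $1/2+\delta/4$ in $\tilde{\mathcal M}$. By induction, $c_J$ is binomial with these respective parameters.

Put $t=1/(2\sqrt J)$. The mean of $\sin(t(2c_J-J))$ is zero in the true MDP. In $\tilde{\mathcal M}$ it is the imaginary part of $(\cos t+\frac{i\delta}2\sin t)^J$. This number has modulus at least $\cos^Jt\ge7/8$. Its argument $J\arctan(\frac\delta2\tan t)$ lies in $[\delta\sqrt J/8,\ \delta\sqrt J/2]\subseteq[0,1]$. The imaginary part is therefore at least $\delta\sqrt J/16$. So the two laws of $c_J$ are at distance at least $\delta\sqrt J/32>12\epsilon$, contradicting Lemma C.1. ∎

### C.2 Three Hard Transitions

**Lemma C.3 (Orthogonality).** Let $n\ge2$ be even, and let $P$ be uniform on the orthogonal pairs in $\{\pm1\}^n\times\{\pm1\}^n$. Every nonnegative matrix $Q$ with $\|Q-P\|_\square\le1/(4n^2)$ has rank at least $2^{n/2-2}$.

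**Proof.** Put $\delta=1/(4n^2)$, $S=\langle x,y\rangle$ and $d=\operatorname{rank}Q$. Since $S^2=\sum_{i,l}(x_ix_l)(y_iy_l)$ and $P(S^2)=0$, we have $Q(S^2)\le n^2\delta$.

Both marginals of $P$ are uniform. On rows of $Q$ whose sum exceeds $2^{1-n}$, the mass of $P$ is at most half that of $Q$. These rows therefore have total $Q$-mass at most $2\delta$, and the same holds for columns. Set all such rows and columns to zero, and call the result $Q'$. Then $0\le Q'\le Q$, and $Q'$ has rank at most $d$ and mass at least $1-5\delta$. Using $\cos(\pi S/4)\ge1-S^2/3$,
$$Q'\big(\cos(\pi S/4)\big)\ge1-5\delta-n^2\delta/3\ge\tfrac12.\tag{8}$$

All row and column sums of $Q'$ are at most $2^{1-n}$. Its operator norm is thus at most $2^{1-n}$, and its nuclear norm is at most $d\,2^{1-n}$. The matrix $(e^{i\pi\langle x,y\rangle/4})_{x,y}$ is the $n$-th tensor power of
$$\begin{pmatrix}e^{i\pi/4}&e^{-i\pi/4}\\e^{-i\pi/4}&e^{i\pi/4}\end{pmatrix},$$
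which is $\sqrt2$ times a unitary matrix. The tensor power therefore has operator norm $2^{n/2}$. So the left side of (8) is at most $d\,2^{1-n/2}$, which proves the claim. ∎

**Lemma C.4 (Agreement).** Let $Q$ be a mixture of $d$ product laws on $[k]^k\times[k]^k$, with $\log d\le k/32$. Suppose both marginals of $Q$ are within $1/16$ of uniform in total variation. Then $\frac1k\sum_iQ(x_i=y_i)\ge\frac1{2k}$.

**Proof.** Let $\ell$ be the mixture component. Let $p_{\ell i}$ and $p'_{\ell i}$ be the laws of $x_i$ and $y_i$ given $\ell$, and let $\tau_{\ell i}$ and $\tau'_{\ell i}$ be their total variation distances from uniform. For $s,t\ge0$ we have $st\ge1-(1-s)_+-(1-t)_+$. Hence
$$k\sum_ap_{\ell i}(a)p'_{\ell i}(a)\ge1-\tau_{\ell i}-\tau'_{\ell i}.\tag{9}$$

Choose sets $G_{\ell i}\subseteq[k]$ with $p_{\ell i}(G_{\ell i})-|G_{\ell i}|/k=\tau_{\ell i}$, and define
$$f_\ell(x)=\frac1k\sum_i\Big(\mathbf 1\{x_i\in G_{\ell i}\}-\frac{|G_{\ell i}|}k\Big)\in[-1,1].$$
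For uniform $x$, Hoeffding's lemma gives $\mathbb E\max_\ell f_\ell(x)\le\sqrt{\log d/(2k)}\le1/8$. Therefore
$$\frac1k\sum_i\mathbb E_\ell[\tau_{\ell i}]=\mathbb E_Q[f_\ell(x)]\le\mathbb E_Q\max_{\ell'}f_{\ell'}(x)\le\frac18+\frac2{16}=\frac14.$$
The same bound holds for $\tau'$. Averaging (9) over $\ell$ and $i$ completes the proof. ∎

**Lemma C.5 (Halfspaces).** Let $P(x,y)=4^{-n}(1+\operatorname{sgn}\langle x,y\rangle)$ on $\{\pm1\}^n\times\{\pm1\}^n$, with $\operatorname{sgn}0=0$. Let $Q$ be a law such that $Q(\cdot\mid x)$ depends only on a label $\ell(x)$ with $N$ possible values. If $\|Q-P\|_\square\le1/(8\sqrt n)$, then $\log N\ge n/8$.

**Proof.** By symmetry, $\mathbb E_P[y\mid x]=\beta x$, where $n\beta$ is the mean absolute value of a sum of $n$ random signs. Khintchine's inequality gives $\beta\ge1/(2\sqrt n)$.

Put $\bar x_\ell=\mathbb E_Q[x\mid\ell]$, or zero for a label of probability zero. Define $u_i(x)=(x_i-\bar x_{\ell(x),i})/2\in[-1,1]$. Under $Q$, the vectors $x$ and $y$ are independent given the label, so $Q(u_iy_i)=0$. On the other hand, the sub-Gaussian maximal inequality gives
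$$\sum_iP(u_iy_i)=\frac\beta2\Big(n-\mathbb E_P\langle\bar x_{\ell(x)},x\rangle\Big)\ge\frac\beta2\Big(n-\sqrt{2n\log N}\Big).$$
The left side is at most $n\|Q-P\|_\square\le n\beta/4$. Rearranging proves the claim. ∎

### C.3 Proofs of Theorem 5.2 and Proposition 6.1

Throughout, $\epsilon_0\le1/400$ is a sufficiently small constant and $\delta=400\epsilon/\sqrt J$. In each case, $\tilde{\mathcal M}$ is a model of dimension $d$ in the relevant class, within distance $\epsilon$ of the instance.

**Low-rank models.** Let $n$ be the largest even integer with $4n^2\delta\le1$. Let $K(\cdot\mid x)$ be uniform on the sign vectors orthogonal to $x$, so that $M_K=2^n/\binom n{n/2}\le\sqrt{2n}$. Take $\mathcal M_1=\mathcal M(K,H,3)$. Lemmas C.2 and C.3 give $d\ge2^{n/2-2}$, and $n=\Theta(H^{1/4}/\sqrt\epsilon)$.

**Latent variable models.** Let $k=\lfloor J/(50\epsilon)\rfloor$ and $\mathcal Z=[k]^k$. Let $K(\cdot\mid x)$ be uniform on the strings that differ from $x$ in every coordinate. Then $M_K=(1-1/k)^{-k}\le4$, and both marginals of $P$ are uniform. Take $\mathcal M_2=\mathcal M(K,k^2,k^2)$.

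Consider the tester that, in each round, picks a uniform coordinate $i$ and sends $(i,x_{j,i})$. It sets its memory permanently to $1$ if $y_{j,i}=x_{j,i}$. This never happens in $\mathcal M_2$, so Lemma C.1 gives $\tilde{\mathbb P}(c_J=0)\ge1-12\epsilon$.

Next, apply Lemma C.1 to testers that record whether a single $x_j$ or $y_j$ lies in a given set. For $j\le J$, this shows that each of these variables is within $12\epsilon$ of uniform in $\tilde{\mathcal M}$. Conditioning on the first tester's event $c_{j-1}=0$ moves each law by at most a further $12\epsilon$, and $24\epsilon\le1/16$. The conditional joint law of $(x_j,y_j)$ is a mixture of $d$ product laws, indexed by the latent variable drawn at step $2j$.

If $\log d\le k/32$, Lemma C.4 therefore applies in every round $j\le J$. It gives
$$\tilde{\mathbb P}(c_J=0)\le\Big(1-\frac1{2k}\Big)^J\le e^{-25\epsilon}<1-12\epsilon,$$
a contradiction. Hence $\log d>k/32=\Omega(H/\epsilon)$.

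**Aggregated models.** Let $n=\lfloor1/(64\delta^2)\rfloor$ and $K(y\mid x)=2^{-n}(1+\operatorname{sgn}\langle x,y\rangle)$, so that $M_K=2$. Take $\mathcal M_3=\mathcal M(K,H,3)$. Lemmas C.2 and C.5 give $\log(d^3)\ge n/8=\Omega(H/\epsilon^2)$.

In all three instances, $A\le M=ABM_K\le(H/\epsilon)^4$. This proves Theorem 5.2. ∎

**Proof of Proposition 6.1.** Take $H=3$, so that $\delta=400\epsilon$. Let $n$ be the largest even integer with $4n^{5/2}\delta\le1$, and let $\mathcal Z=\{\pm1\}^n\times\{0,1\}$. With probability $n^{-1/2}$, the kernel $K$ draws a uniform sign vector orthogonal to the current one and attaches the flag $1$. Otherwise it draws a uniform sign vector and attaches the flag $0$. Then $M_K\le3$, so $\mathcal M(K,3,3)$ is $27$-bounded.

Take the slice given by Lemma C.2. Sum over the flag of its first argument, restrict the flag of its second argument to $1$, and multiply by $\sqrt n$. The result is a nonnegative matrix of rank at most $d$. Its cut distance from the law in Lemma C.3 is at most $\delta\sqrt n\le1/(4n^2)$. Hence $d\ge2^{n/2-2}$, with $n=\Theta(\epsilon^{-2/5})$. ∎
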